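# Counting Circlonoi Partitions: The Local Optima of Hartigan's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartigan's method for k-means stops only when every point keeps a definite distance from the Voronoi boundaries, so its local optima form a subset of those of Lloyd's method. This paper asks how many local optima it can have on $n$ unweighted points in fixed dimension $d$. For two clusters the answer is $n^d$ up to a polylogarithmic factor, which is the order of the number of all hyperplane cuts. For $k$ clusters the exponent lies between $(k-1)(d-5)$ and $(k-1)(d+1)$. Both results extend to searches that move $r$ points at once, with $n/r$ in place of $n$. On the line the exponent is exactly $\lfloor k/2\rfloor$, for Hartigan's and Lloyd's methods alike.

## 1 Introduction

The k-means problem asks for a partition of $n$ points of $\mathbb R^d$ into clusters $C_1,\dots,C_k$ minimizing

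$$\sum_{j=1}^k\sum_{x\in C_j}\|x-\mu(C_j)\|^2,$$

where $\mu(C)$ is the mean of $C$. Two local searches are in common use. Lloyd's method stops when every point is assigned to its nearest mean (Lloyd 1982). Hartigan's method stops when no single reassignment lowers the cost, the means being recomputed after the move (Hartigan 1975).

Telgarsky and Vattani (2010) described the difference geometrically. When Hartigan's method stops, each cluster lies in an intersection of balls, its *circlonoi cell*, and stays well away from the boundary of its Voronoi cell. They measured the resulting loss of local optima by the width and the volume of the empty region. They also asked whether this structure, which the global optimum shares, could be exploited algorithmically.

Width and volume are indirect measures, and this paper takes the direct one: *how many circlonoi partitions can a single data set have?* There is reason to expect few. Each one needs a corridor free of data, placed exactly between means that are themselves dictated by the data.

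Earlier work leaves a wide gap. There are $O(n^{dk})$ Voronoi partitions (Inaba, Katoh, and Imai 1994). In the other direction, rotating an optimal split of a regular polygon gives $\Omega(n)$ optima for $k=2$. Nielsen and Nock (2014) obtain exponentially many optima of Lloyd's method by repeating a small gadget, so their growth comes from the number of clusters. In high dimension Lloyd's method can be stuck almost everywhere while Hartigan's method is not (Slonim, Aharoni, and Crammer 2013; Lederman et al. 2026). The exponential bounds of Vattani (2009) and Manthey and van Rhijn (2024) count iterations rather than optima. For fixed $d$ and $k$, we know of no earlier lower bound, for either method, whose exponent approaches the Voronoi count.

Section 2 sets up the counting problem. It includes clusterings that are stable against moving $r$ points at once, a hierarchy studied by Lyu, Xiao, and Jia (2026).

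Section 3 proves the main result, Theorem 3.1: with two clusters there can be $\Omega(n^d/\log^{d(d-1)}n)$ local optima, against a ceiling of $O(n^d)$. In the plane, Hartigan's method can therefore stop at an $\Omega(1/\log^2 n)$ fraction of all ways of cutting the data with a line. For $r\ge\log^{d-1}n$, the largest number of $r$-stable clusterings is $\Theta((n/r)^d)$.

Section 4 treats general $k$. Theorem 4.1 shows that the exponent falls short of the Voronoi bound by at most a constant per cluster, whatever the dimension. Listing the circlonoi partitions can thus save only lower-order terms in the exponent as $d$ grows.

Section 5 treats the line, where stability does matter. Theorem 5.1 shows that it lowers the exponent from $k-1$ to $\lfloor k/2\rfloor$, and that Lloyd's condition already accounts for the whole drop. Section 6 lists what remains open.

## 2 Stable Clusterings

Throughout, $d\ge1$ and $k\ge2$ are fixed, constants may depend on them, $n\ge k$, and $1\le r\le n$. A *clustering* is a partition of the data into $k$ nonempty clusters. Write $\phi(C,z)=\sum_{x\in C}\|x-z\|^2$ and $\phi(C)=\phi(C,\mu(C))$. Two standard identities will be used:

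$$\phi(C,z)=\phi(C)+|C|\,\|\mu(C)-z\|^2, \tag{1}$$

$$\Delta(S,T):=\phi(S\cup T)-\phi(S)-\phi(T)=\frac{|S||T|}{|S|+|T|}\|\mu(S)-\mu(T)\|^2. \tag{2}$$

**Definition 2.1.** The *margin* of a clustering is the minimum of $\|x-\mu(C_j)\|^2-\|x-\mu(C_i)\|^2$ over $i\ne j$ and $x\in C_i$. The clustering is *centroidal* if its margin is positive. It is *$r$-stable* if every other clustering obtained by reassigning at most $r$ points has strictly larger cost.

Over all sets of at most $n$ distinct points of $\mathbb R^d$, let

- $L(n)$ be the largest number of centroidal clusterings, that is, of tie-free optima of Lloyd's method;
- $H(n)$ be the largest number of clusterings at which Hartigan's method stops;
- $H_r(n)$ be the largest number of $r$-stable clusterings.

On distinct points, Hartigan's method stops only at centroidal clusterings (Telgarsky and Vattani 2010, Theorems 2.1 and 2.4). Hence

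$$1\le H_r(n)\le H(n)\le L(n).$$

Since $r$-stability consists of finitely many strict inequalities, it survives small perturbations. Constructions may therefore repeat points and separate them afterwards.

### 2.1 The Voronoi Bound

The following ceiling uses only standard tools.

**Theorem 2.2.** *Let $V=\min\{dk,\ (d+1)(k-1)-1\}$. Then $L(n)=O(n^V)$ and $H_r(n)=O((n/r)^V)$.*

*Proof.* Consider the labelings of $m$ points by strictly nearest centers $c_1,\dots,c_k$. They are determined by the signs of $O(m)$ quadratics in $dk$ variables, so there are $O(m^{dk})$ of them (Warren 1968; Inaba, Katoh, and Imai 1994). They are also determined by comparisons among the affine functions $\|x-c_i\|^2-\|x-c_k\|^2$. These have $(d+1)(k-1)$ coefficients, and each comparison is a hyperplane through the origin of coefficient space. So there are $O(m^V)$ labelings, which proves the first claim.

For the second, we use the packing lemma (Haussler 1995; Matoušek 1999, Lemma 5.14). It states, for $V>1$, that if a set system on $n$ elements has $O(m^V)$ traces on every $m$ elements, then any subfamily with pairwise symmetric differences larger than $r$ has $O((n/r)^V)$ members. Encode a clustering as a set of (point, label) pairs. Two $r$-stable clusterings differ in more than $r$ labels, since otherwise each would be cheaper than the other, so the lemma applies. The remaining case $V=1$ concerns cuts of the line and is immediate. □

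### 2.2 From Margin to Stability

Stability forces a margin, and a converse holds once points are repeated.

**Lemma 2.3.** *Let $A,N\ge1$. Suppose the data have diameter at most $A$, and a clustering has margin at least $1/(AN)$ and clusters of size at least $N/A$. If every point is repeated $M>4rA^4$ times, the clustering becomes $r$-stable.*

*Proof.* Clusters now have at least $MN/A\ge2r$ points. Move $m\le r$ points. Measured against the old means $\mu_j$, the cost rises by at least $m/(AN)$.

Suppose $m_j$ points enter or leave cluster $j$, so that $m_j\le r$ and $\sum_j m_j=2m$. By (1), recomputing the means of the new clusters $C_j'$ saves

$$\sum_j\frac{\big\|\sum_{x\in C_j'}(x-\mu_j)\big\|^2}{|C_j'|}\le\sum_j\frac{m_j^2A^2}{MN/(2A)}\le\frac{4mrA^3}{MN}<\frac m{AN}.\qquad\square$$

## 3 Two-Cluster Analysis

**Theorem 3.1.** *For $k=2$ and every $d\ge1$ there are constants $c,C>0$ such that*

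$$c\left(\frac{n}{r+\log^{d-1}n}\right)^{d}\le H_r(n)\le C\left(\frac nr\right)^d.$$

*In particular, $H(n)$ and $L(n)$ both lie between $\Omega(n^d/\log^{d(d-1)}n)$ and $O(n^d)$.*

The upper bound is Theorem 2.2. For the lower bound, clusterings are represented by points of a zonotope with $n$ generators, as is usual for convex partition problems (Onn and Schulman 2001). One level set of the cost then becomes a sphere. We make the zonotope follow this sphere with relative error about $n^{-2}$, and add ripples so that it crosses the sphere in many separate places. Each place traps the local search.

For $d\ge2$, such accuracy is impossible on the whole sphere (Bourgain, Lindenstrauss, and Milman 1989). The proof achieves it on a cap of constant size, using generators concentrated on polylogarithmically many lines.

### 3.1 Spherical Formulation

Suppose the $n$ data points sum to zero. Write a point as $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and put

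$$b(y)=(1,y)\in\mathbb R^d,\qquad v_x=(t,b(y))\in\mathbb R^{d+1}.$$

For a clustering $\{S,T\}$ let $z=\sum_{x\in S}x$ and $w=\sum_{x\in S}v_x-\sum_{x\in T}v_x$. By (2), $\Delta(S,T)=n\|z\|^2/(|S||T|)$. Therefore

$$\|w\|^2=4\|z\|^2+(|S|-|T|)^2=n^2+4|S||T|\left(\frac{\Delta(S,T)}n-1\right). \tag{3}$$

Call the clustering *good* if $\Delta(S,T)\ge n$, or equivalently $\|w\|\ge n$. The cost is a constant minus $\Delta(S,T)$, so good clusterings are cheaper than all others.

For $\theta\in\mathbb R^d$ let $u_\theta=(1,\theta)$ and

$$h(\theta)=\sum_x|\langle v_x,u_\theta\rangle|=\sum_{x=(t,y)}|t+\langle b(y),\theta\rangle|.$$

Every clustering satisfies $|\langle w,u_\theta\rangle|\le h(\theta)$. The aim is to make $h(\theta)$ close to $n\|u_\theta\|$.

### 3.2 Ridge Decomposition

Points that share a value of $y$ contribute to $h$ a convex function of the single variable $\langle b(y),\theta\rangle$. Writing polynomials as sums of such ridge functions is classical (Logan and Shepp 1975). The next lemma does so with convex summands, on a neighborhood that does not shrink as the degree grows.

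**Lemma 3.2.** *There is $\rho=\rho(d)\in(0,1/2]$ with the following property. Let $J\ge1$ be an integer, let $K=(2J+1)^{d-1}$, and let $\ell>0$. Then there are $K+d$ triples $(y,\kappa,\psi)$, called needles, such that:*

*(a) One group of $K$ needles has $\kappa=1/K$, and the other $d$ have $\kappa=1/d$. In each group the vectors $y$ sum to zero. Always $\|b(y)\|^2\le2d$.*

*(b) Each $\psi$ is smooth and even, with $\psi(0)=0$ and $\kappa/4\le\psi''\le\kappa$ on $[-\rho,\rho]$.*

*(c) There are a cubic lattice $\Lambda\subset\mathbb R^d$ of spacing $\ell$, and a function $R(\theta)\ge\operatorname{dist}(\theta,\Lambda)^2/(2\pi^2)$ vanishing on $\Lambda$, such that for $\|\theta\|\le1/2$,*

$$\Big|\sum_{\text{needles}}\psi(\langle b(y),\theta\rangle)-\big(\|u_\theta\|-1-R(\theta)\big)\Big|\le4^{-J}.$$

*Proof.* The first group sits on the Chebyshev grid

$$Y=\Big\{\sqrt2\cos\tfrac{(2i-1)\pi}{2(2J+1)}:1\le i\le2J+1\Big\}^{d-1},$$

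which is a single point if $d=1$. Let $\mathbb E$ denote the average over $Y$. Put $P_0=1$ and $P_j(s)=\sqrt2\,T_j(s/\sqrt2)$ for $j\ge1$, where $T_j$ is the Chebyshev polynomial.

By discrete orthogonality, the products $P_\beta(y)=\prod_lP_{\beta_l}(y_l)$ with $|\beta|\le2J$ are orthonormal under $\mathbb E$. They are bounded by $2^{d/2}$ on $Y$, and the absolute values of the coefficients of $P_\beta$ sum to at most $4^{|\beta|}$. Since $P_1(s)=s$, we have $\mathbb Ey=0$ and $\mathbb E\langle b(y),\theta\rangle^2=\|\theta\|^2$.

Fix $2\le m\le J$ and expand

$$\langle b(y),\theta\rangle^{2m}=\sum_{|\beta|\le2m}y^\beta M_\beta(\theta).$$

Here the $M_\beta$ are the terms of the multinomial expansion of $(\theta_1+\dots+\theta_d)^{2m}$. That polynomial dominates $\|\theta\|^{2m}$ coefficientwise, so $\|\theta\|^{2m}=\sum_\beta\gamma_\beta M_\beta(\theta)$ with $0\le\gamma_\beta\le1$.

Define a linear functional on polynomials of degree at most $2m$ by $\Gamma(y^\beta)=\gamma_\beta$, and let $q_m=\sum_{|\beta|\le2m}\Gamma(P_\beta)P_\beta$. Orthonormality gives $\mathbb E[q_mf]=\Gamma(f)$ for all such polynomials $f$. Thus

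$$\mathbb E\big[q_m(y)\langle b(y),\theta\rangle^{2m}\big]=\|\theta\|^{2m},\qquad \max_Y|q_m|\le(2m+1)^{d-1}4^{2m}2^{d/2}. \tag{4}$$

For $y\in Y$ take

$$\psi(s)=\frac1K\left(\frac{s^2}4+\sum_{m=2}^J\binom{1/2}{m}q_m(y)s^{2m}\right).$$

The bound in (4) is exponential in $m$ and independent of $J$. Hence $|K\psi''-1/2|\le1/4$ on an interval $[-\rho,\rho]$ depending only on $d$. By (4), this group sums to

$$\frac{\|\theta\|^2}4+\sum_{m=2}^J\binom{1/2}m\|\theta\|^{2m}.$$

For the second group, choose an orthonormal basis of $\mathbb R^d$ whose vectors all have first coordinate $1/\sqrt d$, and scale it by $\sqrt d$. This gives orthogonal vectors $b_l=b(y_l)$ with $\|b_l\|^2=d$ and $\sum_ly_l=0$. With $\omega=2\pi/(\ell\sqrt d)$, take

$$\psi(s)=\frac1{4d}\left(s^2-\frac{1-\cos\omega s}{\omega^2}\right).$$

Then $\psi''=(2-\cos\omega s)/(4d)$, so (b) holds. This group sums to $\|\theta\|^2/4-R(\theta)$, where

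$$R(\theta)=\frac1{4d\omega^2}\sum_{l=1}^d\big(1-\cos\omega\langle b_l,\theta\rangle\big).$$

The zeros of $R$ form a cubic lattice of spacing $\ell$. The lower bound on $R$ follows from $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$.

Apart from $-R$, the two groups together give the first $J$ terms of the binomial series of $\sqrt{1+\|\theta\|^2}-1$. For $\|\theta\|\le1/2$ the remainder is at most $4^{-J}$. □

### 3.3 The Data Set

Fix a constant $0<\lambda\le\rho/8$, small in terms of $d$, and let $n$ be even and large. Apply Lemma 3.2 with $J=\lceil\log_2n\rceil$ and a spacing $\ell$ to be chosen later. No constant below depends on $\ell$. Put

$$E=\frac{4K^2+4d^2+1}{n^2},\qquad\text{so that}\qquad \sqrt E=O\!\left(\frac{\log^{d-1}n}n\right).$$

Consider one needle, and let $m=2\lfloor\lambda\kappa n\rfloor\ge\lambda\kappa n$. By (b), each of the slopes $-m/n,\,(-m+2)/n,\dots,m/n$ is attained by $\psi$ within $[-8\lambda,8\lambda]$. Let $\hat\psi$ be the maximum of these $m+1$ tangent lines. It is even, it vanishes at $0$, and its slope jumps by $2/n$ at each of $m$ breakpoints. Hence

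$$\hat\psi(s)=\frac1n\sum_{i=1}^m\big(|t_i+s|-|t_i|\big),\qquad |t_i|\le8\lambda,\qquad\sum_it_i=0.$$

By convexity, $\hat\psi\le\psi$ on $[-\rho,\rho]$. If $|s|\le\lambda$, then $|\psi'(s)|\le m/n$, so one of the chosen slopes is within $1/n$ of $\psi'(s)$. Its point of tangency is within $4/(\kappa n)$ of $s$, which gives

$$\hat\psi(s)\ge\psi(s)-\frac4{\kappa n^2}\qquad(|s|\le\lambda).$$

For each needle, place data points at $(t_1,y),\dots,(t_m,y)$. This uses an even number $n_0\le4\lambda n$ of points. Divide the remaining points equally between $(a,0)$ and $(-a,0)$, where

$$(n-n_0)a+\sum_{\text{needle points}}|t_i|=n(1+2E).$$

For large $n$ we have $1\le a\le1+O(\lambda)$. By (a), the data sum to zero.

For $\|\theta\|\le1$ the two heavy locations contribute $(n-n_0)a$ to $h(\theta)$. So $h(\theta)/n=1+2E+\sum\hat\psi(\langle b(y),\theta\rangle)$. The errors $4/(\kappa n^2)$ sum to $4(K^2+d^2)/n^2$, and $4^{-J}\le n^{-2}$. Therefore (c) gives

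$$h(\theta)/n\le\|u_\theta\|-R(\theta)+3E\qquad\text{for }\|\theta\|\le\rho/\sqrt{2d}, \tag{5}$$

$$h(\theta)/n\ge\|u_\theta\|-R(\theta)+E\qquad\text{for }\|\theta\|\le\lambda/\sqrt{2d}. \tag{6}$$

### 3.4 Counting the Optima

*Proof of Theorem 3.1.* Since $H_r\ge1$ is nondecreasing, we may take $n$ even and large and use the data set above. Split $w=(w_t,w_b)\in\mathbb R\times\mathbb R^d$ and $z=(z_t,z_y)$.

*Step 1: good clusterings lie in the cap.* Let $\{S,T\}$ be good, with $|S|\le|T|$. Every point has $|t|\le a$, so $|z_t|\le a|S|$. Applying (2) to the $y$-coordinates alone gives

$$\frac{n\|z_y\|^2}{|S||T|}\le\sum_x\|y\|^2\le8d\lambda n.$$

Consequently $n\le\Delta(S,T)\le na^2|S|/|T|+8d\lambda n$, which forces $|T|-|S|=O(\lambda n)$. Also $\|z_y\|\le\sqrt{2d}\,n_0$, so $\|w_b\|=O(\lambda n)$.

As $\|w\|\ge n$, a small enough $\lambda$ ensures that $|w_t|\ge n/2$ and that the *slope* $\theta=w_b/w_t$ satisfies $\|\theta\|\le\rho/\sqrt{2d}$. The slope is unchanged if $S$ and $T$ are exchanged.

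*Step 2: their slopes are near the lattice.* Since $w$ is parallel to $u_\theta$, inequality (5) gives

$$n\|u_\theta\|\le\|w\|\,\|u_\theta\|\le h(\theta)\le n\big(\|u_\theta\|-R(\theta)+3E\big).$$

Thus every good clustering has $\|w\|\le n(1+3E)$ and $R(\theta)\le3E$. The latter implies $\operatorname{dist}(\theta,\Lambda)\le\pi\sqrt{6E}<8\sqrt E$.

*Step 3: small moves stay near the same lattice point.* If two good clusterings differ by at most $r$ reassignments, then $\|w-w'\|=O(r)$. Their slopes satisfy

$$\theta-\theta'=\frac{(w_b-w_b')+(w_t'-w_t)\theta'}{w_t},$$

so $\|\theta-\theta'\|\le C_1r/n$ for some $C_1=C_1(d)$. Now choose

$$\ell=17\sqrt E+C_1r/n.$$

Each good clustering has a unique point of $\Lambda$ within $8\sqrt E$ of its slope. Call this point its *address*. Good clusterings at most $r$ reassignments apart have the same address.

*Step 4: many addresses occur.* Let $\theta^*\in\Lambda$ satisfy $\|\theta^*\|\le\lambda/\sqrt{2d}$. Split the data by the sign of $\langle v_x,u_{\theta^*}\rangle$, breaking ties arbitrarily. The heavy locations are separated, so both parts are nonempty. By (6),

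$$\langle w,u_{\theta^*}\rangle=h(\theta^*)>n\|u_{\theta^*}\|.$$

Hence $\|w\|>n$, and $\Delta(S,T)>n$ by (3). By Step 2, the angle $\gamma$ between $w$ and $u_{\theta^*}$ has $\cos\gamma\ge1/(1+3E)$, so $\sin\gamma\le\sqrt{6E}$. The slope $\theta$ of this clustering therefore satisfies

$$\|\theta-\theta^*\|\le\|u_\theta\wedge u_{\theta^*}\|=\|u_\theta\|\,\|u_{\theta^*}\|\sin\gamma\le2\sqrt{6E}<8\sqrt E,$$

and its address is $\theta^*$. There are $\Omega(\ell^{-d})$ choices of $\theta^*$.

*Step 5: each of these addresses holds an $r$-stable clustering.* Freeze the list of good clusterings and their addresses, and perturb the data slightly. Different clusterings have different quadratic forms $\Delta$, so we may assume that all points and all costs are distinct. If the perturbation is small, good clusterings remain cheaper than all others.

The cheapest good clustering with a given address is now $r$-stable. Indeed, any other clustering within $r$ reassignments either is not good or has the same address. Hence $H_r(n)=\Omega(\ell^{-d})$, where $\ell=O((r+\log^{d-1}n)/n)$. □

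**Corollary 3.3.** *For all $d$ and $k$, $H(n)=\Omega\big((n^d/\log^{d(d-1)}n)^{\lfloor k/2\rfloor}\big)$.*

*Proof.* Place $\lfloor k/2\rfloor$ copies of a two-cluster instance far apart, with one more distant point if $k$ is odd. Choose a local optimum in each copy independently. If the distances are large enough, no move between copies lowers the cost. □

## 4 Many-Cluster Analysis

Independent copies reach only about half of the exponent in Theorem 2.2. To do better, the clusters must interact.

**Theorem 4.1.** *For $d\ge2$ and $k\ge3$, $H_r(n)=\Omega((n/r)^{U})$, where*

$$U=\max\{(d-1)(k-1)-d,\ \ (d-5)(k-1)\}.$$

Thus $V-U\le\min\{k+2d,\ 6k\}$. The first term of $U$ is the better one when $k$ is large: in fixed dimension, each cluster contributes between $d-1$ and $d$ to the exponent. The second term shows that $U/V\to1$ as $d\to\infty$, uniformly in $k$.

For each term of $U$ and all large $N$, we build $O(N)$ points of bounded diameter. They carry the required number of clusterings, as a power of $N$, each with margin $\Omega(1/N)$ and clusters of size $\Omega(N)$. Lemma 2.3 with $N=\Theta(n/r)$ then proves the theorem, which is trivial when $n/r$ is bounded.

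Both constructions use small constants $\eta$ and $\varepsilon$, chosen in that order. Both make a few nonlinear quantities almost constant by pigeonholing, in the manner of Behrend (1946).

### 4.1 Clusters Around a Hub

Write $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$, and choose distinct unit vectors $a_1,\dots,a_{k-1}\in\mathbb R^2$. For each $j$, choose an orthonormal basis $e_{j1},\dots,e_{j,d-1}$ of $\mathbb Ra_j\times\mathbb R^{d-2}$ whose sum is $\sqrt{d-1}\,a_j$. Put

$$t_p=2\sqrt N\big(\sqrt p-\sqrt{p-1}\big).$$

On the ray through each $e=e_{jl}$, place $N$ copies of $2e$, and one point $t_pe$ for each integer $p$ with $N<p\le(1+\eta)N$. For $p\ge N$, the outermost $p$ points of the ray sum to $2\sqrt{Np}\,e$.

Choose integers $p_{jl}\in[N,(1+\eta)N]$. For $1\le j<k$, let $C_j$ consist of the outermost $p_{jl}$ points of ray $(j,l)$, over all $l$. With $u_j=\sum_l\sqrt{p_{jl}/N}\,e_{jl}$, this cluster has size $N\|u_j\|^2$ and sum $2Nu_j$. Its mean is therefore $\mu_j=2u_j/\|u_j\|^2$.

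For $x=te_{jl}$ and $p=p_{jl}$,

$$\|x\|^2-\|x-\mu_j\|^2=\frac4{\|u_j\|^2}\Big(t\sqrt{p/N}-1\Big). \tag{7}$$

The bracket equals $(\sqrt p+\sqrt{p-1})^{-2}$ at $t=t_p$, and $-(\sqrt{p+1}+\sqrt p)^{-2}$ at $t=t_{p+1}$. So (7) is at least $c/N$ on $C_j$, and at most $-c/N$ on the unused points of the same rays. In other words, *every* choice of the $p_{jl}$ is consistent with a further center at the origin.

It remains to put a mean there. The sum $z$ of all unused points has norm $O(\eta N)$. Divide its range into $O(N^d)$ cubes of diameter $\varepsilon$, and keep only the choices whose $z$ lies in the most popular cube. There remain $\Omega(N^{(d-1)(k-1)-d})$ choices. Let $z^*$ be one of their sums, and add $N$ points at $-z^*/N$. These points and the unused points form the last cluster $C_k$, whose mean has norm at most $\varepsilon/N$.

For small $\varepsilon$, the comparisons in (7) keep margin $c/(2N)$ when the origin is replaced by $\mu_k$.

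For the other comparisons, note that $\mu_j=2a_j/\sqrt{d-1}+O(\eta)$ for $j<k$, and that

$$\langle e_{jl},a_i\rangle=\frac{\langle a_j,a_i\rangle}{\sqrt{d-1}}<\langle e_{jl},a_j\rangle\qquad(i\ne j).$$

For small $\eta$, each point of ray $(j,l)$ thus prefers $\mu_j$ by a constant to every $\mu_i$ with $i\ne j,k$. The added points lie within $O(\eta)$ of the origin and prefer $\mu_k$ by a constant. All margins are $\Omega(1/N)$, which gives the first term of $U$.

### 4.2 Mutually Adjacent Clusters

We may assume $d\ge6$. Write $\mathbb R^d=\mathbb R^3\times\mathbb R^{d-3}$, let $v=(1,0,0)$, and let $f_1,\dots,f_{d-3}$ be the standard basis of the second factor.

We need sites in $\mathbb R^3$ whose Voronoi cells are pairwise adjacent (Dewdney and Vranch 1977). Take $p_s=(s,s^2,s^3)$ for $s=1,\dots,k$. For $i>j$, the polynomial

$$(s-i)^2(s-j)^2\big(s^2+2(i+j)s+1+3(i+j)^2-2ij\big)$$

equals $s^6+s^4$ plus a cubic. Up to an additive constant it is therefore $\|p_s-m_{ij}\|^2$ for some $m_{ij}\in\mathbb R^3$. This point is equidistant from $p_i$ and $p_j$, and strictly farther from the other sites.

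Let $Q=\lfloor\eta N\rfloor$. Consider tuples $\theta=(\theta_1,\dots,\theta_k)$ with

$$\theta_i\in N^{-1}\mathbb Z^{d-3},\qquad\|\theta_i\|_\infty\le\frac Q{2N},\qquad\sum_i\theta_i=0.$$

There are $\Omega(N^{(d-3)(k-1)})$ of them. The intended means are $c_i=(p_i,\theta_i)$. Define

$$F_i(\theta)=\sum_{j\ne i}\frac{\|\theta_i-\theta_j\|^2}{i-j},\qquad\text{so that }\sum_iF_i=0.$$

Pigeonhole the $2(k-1)$ bounded quantities $F_i$ and $\|\theta_i\|^2-\|\theta_1\|^2$, for $i\ge2$, into intervals of length $\varepsilon/N$. Some class $\mathcal T$ has $\Omega(N^{(d-5)(k-1)})$ members. Fix $\theta^*\in\mathcal T$.

For each $i>j$, each $l$, each $\sigma=\pm1$, and each $s\in\{\pm\frac12,\dots,\pm(Q-\frac12)\}$, place the point

$$x=\left(m_{ij}+\frac1{i-j}\Big(\frac{\|\theta_i^*\|^2-\|\theta_j^*\|^2}2+\frac sN\Big)v,\ \ \sigma f_l\right).$$

Given $\theta\in\mathcal T$, put $g=N(\theta_{il}-\theta_{jl})$, an integer with $|g|\le Q$. Since $\langle v,p_i-p_j\rangle=i-j$,

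$$\|x-c_j\|^2-\|x-c_i\|^2=\frac{2(s+\sigma g)+O(\varepsilon)}N. \tag{8}$$

Assign $x$ to $C_i$ if $s+\sigma g>0$, and to $C_j$ otherwise.

For fixed $i,j,l$, cluster $C_i$ receives $N_\sigma=Q+\sigma g$ points of sign $\sigma$, hence $2Q$ points in all. Their values of $\sigma$ sum to $2g$, and their values of $s$ sum to $Q^2-g^2$. Cluster $C_j$ receives $2Q$ points with the opposite sums.

Summing over all pairs, $C_i$ receives $2Q(d-3)(k-1)$ points. Their sum in $\mathbb R^{d-3}$ is $2N\sum_j(\theta_i-\theta_j)=2kN\theta_i$. Their sum in $\mathbb R^3$ is a vector independent of $\theta$, minus $NF_i(\theta)v$.

Fill $C_i$ up to size $2kN$ with copies of a point $(p_i',0)$. Choose $p_i'$ so that $\mu(C_i)=c_i$ when $\theta=\theta^*$; then $p_i'=p_i+O(\eta)$. For every $\theta\in\mathcal T$,

$$\mu(C_i)=c_i-\frac{F_i(\theta)-F_i(\theta^*)}{2k}\,(v,0)=c_i+O(\varepsilon/N).$$

Since $|s+\sigma g|\ge1/2$, the comparisons in (8) have margin at least $1/(2N)$ with respect to the true means when $\varepsilon$ is small. As $\eta\to0$, the data points tend to $(m_{ij},\pm f_l)$ or $(p_i,0)$, and the means tend to $(p_i,0)$. All other comparisons therefore have constant margin. This gives the second term of $U$ and completes the proof of Theorem 4.1. □

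## 5 Analysis on the Line

Both constructions of section 4 give some cluster many neighbors. On the line a cluster has at most two, and the count falls well below the $\binom{n-1}{k-1}$ partitions into intervals.

**Theorem 5.1.** *For $d=1$,*

$$\Omega\big(n^{\lfloor k/2\rfloor}\big)\le H(n)\le L(n)\le O\big(n^{\lfloor k/2\rfloor}\log^{\lfloor(k-1)/2\rfloor}n\big).$$

The lower bound is Corollary 3.3. The idea of the upper bound is that, of two consecutive cuts, the one whose means are closer together nearly determines the other. No bound on the spread of the data is assumed.

*Proof.* Let $x_1<\dots<x_n$ and $g_i=x_{i+1}-x_i$. A centroidal clustering is given by cuts $0=b_0<b_1<\dots<b_k=n$. Its means satisfy

$$x_{b_l}<\frac{\mu_l+\mu_{l+1}}2<x_{b_l+1}\qquad(1\le l<k). \tag{9}$$

Put $\delta_l=\mu_{l+1}-\mu_l$. The *scale* of cut $l$ is the power of two $D$ with $D\le\delta_l<2D$. The points of $C_l\cup C_{l+1}$ are at average distance $\delta_l/2$ from the midpoint in (9), so

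$$D\le\operatorname{diam}(C_l\cup C_{l+1})\le nD. \tag{10}$$

*Step 1: few scales occur near any point.* Let $\mathcal D_p$ be the set of $D$ for which some centroidal clustering has a cut $l$ of scale $D$ with $|x_p-\mu_l|\le5D$. We claim that $|\mathcal D_p|=O(\log n)$.

Take a clustering and a cut $l$ witnessing the least element $D_0$, and put $\rho_j=|\mu_j-\mu_l|$. Points of $C_l$ are within $nD_0$ of $\mu_l$. For $j\ne l$, each $x\in C_j$ satisfies

$$\rho_j/2\le|x-\mu_l|\le n\rho_j.$$

The first inequality holds because $x$ prefers $\mu_j$, and the second because $C_j$ lies on one side of $\mu_l$.

Now let $D\in\mathcal D_p$ with $D\ge5nD_0$. Applying (10) to its witness gives a data point $x$ with $D/2\le|x-\mu_l|\le(n+6)D$. This point is not in $C_l$, so $\rho_j/(2n+12)\le D\le2n\rho_j$ for some $j\ne l$. The claim follows.

*Step 2: one cut restricts the next.* Let $\nu_i(D)$ be the number of $p$ with $x_i<x_p\le x_i+4D$ and $D\in\mathcal D_p$. Put

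$$W(i)=1+16g_i\sum_D\frac{\nu_i(D)}D.$$

For fixed $p$ and $D$, the gaps $g_i$ with $x_i<x_p\le x_i+4D$ sum to at most $4D$. Hence

$$\sum_iW(i)\le n+64\sum_p|\mathcal D_p|=O(n\log n).$$

Fix $l\le k-2$ and the cuts $b_{l-1}$ and $b_l=i$. Call $j$ *admissible* if $b_{l+1}=j$ in some centroidal clustering with these cuts and with $\delta_{l+1}\ge\delta_l$. We claim that at most $W(i)$ values are admissible.

Let $y_j$ be the mean of $x_{i+1},\dots,x_j$, which increases with $j$. Since $\mu_l$ is fixed, (9) confines $y_j$ to an interval of length $2g_i$ for admissible $j$.

Take an admissible $j$, and let $D$ be the resulting scale of cut $l$. We have $y_j-x_i<2D$, so at least half of $C_{l+1}$ lies in $(x_i,x_i+4D]$. These points are within $5D$ of $\mu_l$, and hence $j-i\le2\nu_i(D)$. Moreover $x_{j+1}-y_j>\delta_{l+1}/2\ge D/2$. Therefore

$$y_{j+1}-y_j=\frac{x_{j+1}-y_j}{j+1-i}\ge\frac D{8\nu_i(D)}.$$

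Except for the last admissible $j$, these increments occupy disjoint parts of the interval of length $2g_i$. At most $16g_i\nu_i(D)/D$ of them have scale $D$, which proves the claim. By reflection, there is a function $W'$ with the same bound on its sum, controlling $b_{l-1}$ given $b_l$ and $b_{l+1}$ when $\delta_{l-1}\ge\delta_l$.

*Step 3: counting.* Pair the cuts as $(b_1,b_2),(b_3,b_4),\dots$, leaving $b_{k-1}$ unpaired if $k$ is even. In each pair, call the cut with smaller $\delta$ the leader and the other the follower, breaking ties arbitrarily. Fix which cuts lead, in at most $2^k$ ways. Then fix the positions of the leaders and of the unpaired cut.

Reveal the followers lying to the right of their leaders, in order from left to right. Each time, the cut just before the leader is already known, so there are at most $W(i)$ choices, where $i$ is the leader's position. Reveal the remaining followers from right to left, using $W'$.

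Summing over the fixed positions gives a factor $O(n\log n)$ for each of the $\lfloor(k-1)/2\rfloor$ pairs, and a factor $n$ for an unpaired cut. □

## 6 Open Problems

The circlonoi condition can remove many optima from a particular data set. For two clusters, and on the line, it nevertheless changes the worst-case count by at most a polylogarithmic factor. Several questions remain.

First, is some loss necessary in Theorem 3.1? Already for two clusters in the plane, we do not know whether $H(n)=o(n^2)$.

Second, the exact exponent is undetermined when $d\ge2$ and $k\ge3$. In the plane it is at least $2\lfloor k/2\rfloor$ and at most $2k$. In this range it also remains possible that $L(n)$ exceeds $H(n)$ by a power of $n$.

Finally, these bounds limit algorithms that list all circlonoi partitions, but not algorithms that use the structure in other ways. They also say nothing about basins of attraction. How evenly can Hartigan's method, started from a random seeding, spread its output over this many optima?
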